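# Where the Single Ring Breaks along the Flow to Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg, Riser, Scalettar and Zee deformed the bi-unitarily invariant matrix ensembles by a penalty $g\,{\rm Tr}[\phi,\phi^\dagger]^2$, and saw numerically that the Single Ring Theorem fails beyond a critical $g$. We determine the limiting distribution of complex eigenvalues at every $g>0$, for confining polynomial potentials of degree at least three, and for prescribed bounded singular values whose limit has no atom at zero. It is given by a variational formula, from which we derive a necessary and sufficient condition for an annulus to be a gap. When the singular values are prescribed in two sufficiently narrow bands of finite logarithmic energy, the inner one close to the origin, the ring breaks exactly when the fermion worldlines of the two bands separate. The gap then opens with a jump, while the free energy has a third-order singularity. For the potential $\lambda x(x-4)^2$, the coupling at which the ring first breaks tends to $(3+2\sqrt2)/96$ as $\lambda\to\infty$. We also disprove the conjectured reconstruction of the eigenvalue density from random permutations, and prove a corrected version.

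## 1. Introduction

Consider complex $N\times N$ matrices with probability density

$$P(\phi)\propto \exp\left(-N\,{\rm Tr}\,V(\phi^\dagger\phi)-Ng\,{\rm Tr}[\phi,\phi^\dagger]^2\right).\tag{1}$$

At $g=0$ the eigenvalues fill one disk or one annulus as $N\to\infty$, even if the singular values occupy several bands. This is the Single Ring Theorem of Feinberg and Zee [2]. The limiting law was computed in free probability in [3], and convergence was proved in [4,5].

Feinberg, Riser, Scalettar and Zee [1] introduced the second term, which drives $\phi$ towards normality. For $V(x)=x(x-4)^2$ their simulations show a gap opening at $g=0.055\pm0.005$. They found no sign of it in the density or spacings of the singular values, and left the order of the transition open. They also conjectured a way to recover the eigenvalue density from the singular values. We address these questions here.

By the singular value decomposition we may take $\phi=W\Lambda$, with $W$ unitary and $\Lambda\ge0$ diagonal. Put

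$$A=\Lambda^2={\rm diag}(x_1\le\dots\le x_N),\qquad B=WAW^\dagger,\qquad \beta=2g.$$

Given $\Lambda$, the matrix $W$ has the Itzykson–Zuber distribution

$$dP(W)\propto e^{\beta N\,{\rm Tr}AB}\,dW.\tag{2}$$

**Standing assumptions.** Except when we return to (1), $g>0$ is fixed and the $x_i$ are prescribed. They lie in a fixed interval $[0,R]$, and their empirical measure tends to a limit $\mu$ with $\mu(\{0\})=0$.

The normalized traces ${\rm tr}=N^{-1}{\rm Tr}$ of words in $A,W,W^\dagger$ then converge to a trace $\tau$ depending only on $\mu$ and $g$ (Proposition 5). We keep the letters $A,W,B$ for the limiting operators. The conditional expectation $\mathsf EF$ is the function of $x$ defined by $\tau(f(A)F)=\int f\,\mathsf EF\,d\mu$.

For bounded functions $u,v\ge0$ with $\inf u>0$, put $y=v/u$ and

$$L(u,v)=2\int\log u\,d\mu+\tau\log\left(1+y(A)^{1/2}y(B)y(A)^{1/2}\right).\tag{3}$$

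This is the normalized log-determinant of $u(A)u(B)+v(A)v(B)$. If $\inf u=0$, let $L(u,v)=\lim_{\epsilon\downarrow0}L(u+\epsilon,v)$.

In [1] the singular values are shown to form a Fermi gas with weight $\det_{ij} e^{-Ng(x_i-x_j)^2}$. By [6], this is the weight of $N$ nonintersecting Brownian paths $x_i(s)$, of variance $s/N$, which leave $x_i$ and return there at time $1/\beta$. We call them *worldlines*. Given the worldlines, let $\sigma$ be the permutation obtained by applying each transposition $(ij)$ at rate

$$J_{ij}(s)=\frac1{N(x_i(s)-x_j(s))^2},\qquad 0\le s\le1/\beta .$$

**Theorem 1.** *The empirical eigenvalue distribution of $\phi$ converges weakly in probability to a rotation-invariant law $\nu$. For $r>0$, its potential $U(r)=\int\log|r-z|^2d\nu(z)$ is*

$$U(r)=\max_{0\le p(x)\le1}L_r(p),\qquad L_r(p)=L\big(r\sqrt{1-p},\sqrt{xp}\big).\tag{4}$$

*The maximum is attained at a nondecreasing $p$. If the $x_i$ are distinct, then also*

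$$U(r)=\lim_{N\to\infty}\frac1N\log\mathbb E\prod_{\text{cycles }c\text{ of }\sigma}\Big(r^{2|c|}+\prod_{i\in c}x_i\Big).\tag{5}$$

The mass $\nu(|z|\le r)$ is the right derivative of $U$ with respect to $\log r^2$. A *gap* is an open annulus of zero $\nu$-mass with mass on both sides. If there is no gap, we speak of a single ring.

A *cut* is an upper half-line $S$ with $t=\mu(S)\in(0,1)$. Its *pressure* is

$$\mathcal P(S)=\iint_{S\times S^c}\frac{d\mu(x)\,d\mu(y)}{x-y}-\beta\,\tau\big((A-B)1_S(A)\big).\tag{6}$$

Suppose the cut falls in an interval free of $\mu$, and take distinct $x_i$ outside that interval. The probability that the two families of worldlines, sampled independently, avoid each other is

$$\pi_N=\frac{\det E}{\det E_{SS}\,\det E_{S^cS^c}}=e^{-N^2(I+o(1))},\qquad E_{ij}=e^{-Ng(x_i-x_j)^2}.\tag{7}$$

We say that the worldlines *separate* if $I=0$.

For any cut, write $W$ in blocks $W_{ab}$, with index 1 for $S$ and 2 for $S^c$. The diagonal blocks are injective (Lemma 6), so we can form the possibly unbounded operators

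$$\widetilde W=\begin{pmatrix}W_{11}^{-1}&W_{11}^{-1}W_{12}\\-W_{21}W_{11}^{-1}&(W_{22}^\dagger)^{-1}\end{pmatrix},\qquad Mf=\mathsf E\big[\widetilde Wf(A)\widetilde W^\dagger\big].\tag{8}$$

Let $\omega_r(x)=r/\sqrt x$ on $S$ and $\sqrt x/r$ on $S^c$. Put $c_*(t)=1+2\sqrt{t(1-t)}$.

**Theorem 2.** *Let $0<t<1$. The annulus $r_1<|z|<r_2$ is a gap with mass $t$ outside it if and only if there is a cut $S$ of mass $t$ such that*

$$\|\omega_rM\omega_r\|_{L^2(\mu)\to L^2(\mu)}\le1\qquad(r_1<r<r_2).\tag{9}$$

*This forces $\mathcal P(S)=0$ and $2gR^2\ge c_*(t)$. If the cut falls in an interval free of $\mu$, then $\mathcal P(S)=0$ exactly when the worldlines separate.*

Separation alone does not always open a gap (Section 5.3). It does when the bands are narrow and one of them is near the origin.

**Theorem 3.** *For each $\theta\in(0,\frac12]$ there is $w_0>0$ with the following property. Let $\mu$ have finite logarithmic energy and be carried by $[0,wR]\cup[(1-w)R,R]$, with $w\le w_0$ and upper mass $t\in[\theta,1-\theta]$. Then there is a $g_c$ with*

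$$c_*(t)\le2g_cR^2\le c_*(t)/(1-2w)^2$$

*such that:*

*(a) For $0<g<g_c$, $\nu$ is a single ring and $I>0$. Moreover $I\asymp(g_c-g)^3$ as $g\uparrow g_c$.*

*(b) For $g\ge g_c$, $I=0$, and the nonempty annulus $80wR/\theta<|z|^2<\theta R/80$ is a gap with mass $t$ outside it.*

The annulus in (b) is already empty at $g=g_c$, so the width of the gap jumps.

**Theorem 4.** *Let $V$ be a polynomial of degree at least three with positive leading coefficient, and let $g>0$. In the ensemble (1), the empirical measure of the $x_i$ converges in probability to a law $\mu$, and that of the eigenvalues to the law $\nu$ described by (4) and Theorem 2.*

*Now let $V=\lambda x(x-4)^2$, fix $\epsilon>0$, and take $\lambda\ge\lambda_0(\epsilon)$ and $0<g\le1/\epsilon$. Then $\mu$ lies in two bands, and $\nu$ has a gap exactly when their worldlines separate. There is no gap for $g\le g_*-\epsilon$, and there is one for $g\ge g_*+\epsilon$, where*

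$$g_*=\frac{3+2\sqrt2}{96}=0.0607\ldots$$

*The permutation ensemble of [1, Section 4] has a gap for all these $g$, so the conjecture made there is false.*

Several ingredients come from earlier work. Fyodorov and Khoruzhenko [7] obtained the single ring law from $\mathbb E|\det(z-\phi)|^2$, and Han and Song [8] recently justified this use of second moments for independent entries. Convergence of eigenvalue distributions is also now known for polynomials in GUE matrices [9]. None of these results covers (2). The asymptotics of the Itzykson–Zuber integral are due to Matytsin [10], Guionnet and Zeitouni [11], and Guionnet [12]. We also use the eigenvector moment flow [14,15], Tóth's permutation representation of the Heisenberg ferromagnet [16], and coherent states in the manner of Lieb [17]. Third-order transitions of the Gross–Witten–Wadia type [18] and the merging of two groups of paths [19,20] are familiar from solvable models. The new point in Theorem 3 is that this merging governs the complex eigenvalues.

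Sections 2 and 3 prove Theorem 1. Sections 4 and 5 prove Theorem 2, and Section 6 treats the transition. Technical facts about the Itzykson–Zuber distribution and the gas of singular values are collected in three appendices.

## 2. Convergence of the Distribution of Complex Eigenvalues

Let $\partial_\xi$ be the derivation with $\partial_\xi W=\xi W$, $\partial_\xi W^\dagger=-W^\dagger\xi$ and $\partial_\xi A=0$. Write $\partial_\xi F=\sum F'\xi F''$. Take $\xi$ to be the $(i,j)$ matrix unit, integrate $\partial_\xi F_{ij}$ by parts against (2), and sum over $i,j$. This gives the Ward identity

$$\mathbb E\sum{\rm tr}F'\,{\rm tr}F''=\beta\,\mathbb E\,{\rm tr}([A,B]F).\tag{10}$$

**Proposition 5.** *There is a trace $\tau$, depending only on $\mu$ and $\beta$, such that for every polynomial $F$ in $A,W,W^\dagger$ and every $\delta>0$,*

$$\mathbb P(|{\rm tr}F-\tau(F)|>\delta)\le e^{-cN^2}$$

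*for some $c>0$ and all large $N$. It satisfies*

$$\sum\tau(F')\tau(F'')=\beta\,\tau([A,B]F).\tag{11}$$

Convergence in expectation of the joint law of $(A,B)$ is stated in [13]. We need the exponential bound and words in $W$, so we give a proof in Appendix A. By bounded approximation, $F$ in (11) may contain bounded Borel functions of $A$. Like (2), $\tau$ is invariant under $W\to W^\dagger$.

We first control small singular values. The singular values of $z-\phi$ have the same law as those of $H=zW-\Lambda$. For $0<\eta\le1$ put

$$u_\eta={\rm tr}\log(H^\dagger H+\eta^2),\qquad F=zW(H^\dagger H+\eta^2)^{-1}H^\dagger,$$

$$G_1=\eta(HH^\dagger+\eta^2)^{-1},\qquad G_2=\eta(H^\dagger H+\eta^2)^{-1}.$$

Differentiation gives $\partial_\xi F=\xi F-F\xi F-|z|^2WG_2W^\dagger\xi G_1$. With $\gamma={\rm tr}G_1={\rm tr}G_2$ and $q={\rm tr}F$, identity (10) reads

$$|z|^2\,\mathbb E\gamma^2=\mathbb E(q-q^2)-\beta\,\mathbb E\,{\rm tr}([A,B]F).\tag{12}$$

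Fix a compact annulus $\Omega$ avoiding $0$. The function $u_\eta$ is subharmonic in $z$ and equals $\log|z|^2+o(1)$ at infinity. Hence $q/z=\partial_zu_\eta$ is the Cauchy transform of a probability measure, and $\int_\Omega|q|^{3/2}\le C$. Since $|q|\le C/\eta$, we get $\int_\Omega|q|^2\le C\eta^{-1/2}$. Also ${\rm tr}F^\dagger F\le C\gamma/\eta$.

Thus $\Gamma^2=\int_\Omega\mathbb E\gamma^2$ satisfies $\Gamma^2\le C\eta^{-1/2}(1+\Gamma^{1/2})$, which gives $\Gamma\le C\eta^{-1/3}$. As $\partial_\eta u_\eta=2\gamma$, we have, uniformly in $N$,

$$0\le\mathbb E\int_\Omega(u_\eta-u_0)\le C\eta^{2/3}.$$

By Proposition 5, $u_\eta$ converges to a deterministic function $U_\eta$. As $\eta\downarrow0$, $U_\eta$ decreases to the potential $U$ of a probability measure $\nu$, the Brown measure of $W\Lambda$. So $\mathbb E\int_\Omega|u_0-U|\to0$. Taking Laplacians gives convergence of the eigenvalue distribution away from $0$, and hence everywhere, since the total mass is one. Invariance of (2) under $W\to e^{i\alpha}W$ makes $\nu$ rotation invariant.

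Let $Z_N(r)=\mathbb E|\det(r-\phi)|^2$. Then

$$\mathbb Eu_0\le N^{-1}\log Z_N\le N^{-1}\log\mathbb Ee^{Nu_\eta}.$$

The left side is convex in $\log r$ with bounded slope, so it tends to $U$ pointwise. The right side tends to $U_\eta$, because $u_\eta$ is bounded and its deviations have probability at most $e^{-cN^2}$. Therefore

$$U(r)=\lim_{N\to\infty}N^{-1}\log Z_N(r).\tag{13}$$

## 3. Reconstruction from the Singular Values, and Random Permutations

### 3.1 The transfer matrix

In this section $S,S'$ denote subsets of $\{1,\dots,N\}$. Define

$$T_{SS'}=\mathbb E|\det W_{SS'}|^2,\qquad D(S)=r^{2(N-|S|)}\prod_{i\in S}x_i,$$

with $T_{SS'}=0$ when $|S|\ne|S'|$. Invariance of (2) under diagonal phases makes distinct principal minors orthogonal. Hence

$$Z_N=\sum_SD(S)T_{SS}={\rm Tr}\,\mathcal T,\qquad\mathcal T=D^{1/2}TD^{1/2}.\tag{14}$$

*The symmetric matrix $T$ is positive semidefinite.* Regard a real vector $\psi$ as a diagonal operator on the exterior algebra of $\mathbb C^N$. Then $\langle\psi,T\psi\rangle$ is a positive multiple of the Haar integral of

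$${\rm Tr}\big(\psi\,(\wedge W)\,\psi\,(\wedge W)^\dagger\big)\;e^{\beta N{\rm Tr}AWAW^\dagger}.$$

Both factors are positive definite functions on $U(N)$. So is their product, and its integral is therefore nonnegative.

*For distinct $x_i$, $T_{SS'}=\mathbb P(\sigma S=S')$.* Run a Hermitian Brownian motion from $A$, with entries of variance $s/N$, conditioned to have the spectrum of $A$ at time $1/\beta$. Its endpoint is distributed as $B$, and its eigenvalues are the worldlines. The conditioning involves only eigenvalues, so it does not change the law of the eigenvectors given the worldlines.

Under that law the eigenvectors undergo independent infinitesimal rotations in the planes $(i,j)$, with complex variance $J_{ij}\,ds$ [14]. The wedge product labelled by $S'$ is unaffected unless $S'$ contains exactly one of $i,j$. In that case it rotates towards the one labelled by $(ij)S'$. So the drift of $|\det W_{SS'}|^2$ is

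$$\sum_{i<j}J_{ij}\left(|\det W_{S,(ij)S'}|^2-|\det W_{SS'}|^2\right).$$

This is the forward equation for $\sigma S$, which proves the claim. The sets fixed by $\sigma$ are the unions of its cycles, so (13) and (14) give (5).

As in [16], $Z_N$ is the partition function of a Heisenberg ferromagnet, here with couplings $J_{ij}(s)$ and fields $\log(x_i/r^2)$. A gap of $\nu$ is a plateau of its magnetization.

### 3.2 Monotonicity

Call $\psi(S)$ *increasing* if it does not decrease when an element of $S$ moves to a vacant higher index. *The matrix $T$ preserves increasing functions.*

To see this, couple the processes started from $S=C\cup\{l\}$ and $S'=C\cup\{l+1\}$, where $l,l+1\notin C$. Moves not involving $l,l+1$ are made together. The moves between $l$ and $l+1$ are made separately, and they merge the two copies. The remaining moves are paired as follows, at the smaller of the two rates.

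| Move of $S$ | Move of $S'$ | Other index above $l+1$ | Other index below $l$ |
|---|---|---|---|
| $l\to j$ | $l+1\to j$ | excess rate moves $S'$ up | excess rate moves $S$ down |
| $i\to l+1$ | $i\to l$ | excess rate moves $S$ down | excess rate moves $S'$ up |

The last two columns hold because $J_{ij}$ decreases with distance. Every jump preserves the order. Hence $1+\epsilon\mathcal L$, with $\mathcal L$ the generator, preserves increasing functions for small $\epsilon$. The claim follows by taking time-ordered products and averaging over worldlines. Continuity extends it to repeated $x_i$.

Since $D$ is increasing too, iterating $\mathcal T$ on the constant vector produces a top eigenvector $\psi$ which is nonnegative and increasing.

### 3.3 The variational formula

For $\chi(S)=\prod_{i\in S}v(x_i)\prod_{i\notin S}u(x_i)$, the Cauchy–Binet formula gives

$$\sum_{S,S'}|\det W_{SS'}|^2\chi(S)\chi(S')=\det\big(u(A)u(B)+v(A)v(B)\big).\tag{15}$$

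It follows that $L$ is increasing in $u$ and $v$, and hence continuous along decreasing sequences. For $\inf u>0$, Proposition 5 gives $N^{-1}\log\langle\chi,T\chi\rangle\to L(u,v)$. This holds first for continuous $u,v$, and then for bounded approximations in the mean.

Take $u=r\sqrt{1-p}+\epsilon$ and $v=\sqrt{xp}$. Then

$$\langle\chi,T\chi\rangle\le(1+\epsilon/r)^{2N}\|\mathcal T\|\le(1+\epsilon/r)^{2N}Z_N.$$

Thus $L_r(p)\le U(r)$ for every $p$.

For the converse we may choose the $x_i$, since $U$ depends only on $\mu$ and $g$. Sample the quantile function of $\mu$ once in each group of $\lceil\sqrt N\rceil$ indices. Let $n_a$ be the multiplicities of the distinct values, in increasing order. Classify the sets $S$ by their occupation numbers $k_a$. The number of classes is $n=\prod(n_a+1)=e^{o(N)}$.

The entries of $\mathcal T$ depend only on the classes, so $Z_N\le n\|\mathcal T\|$ and $\psi$ is constant on classes. Normalize $\psi$ and choose a class $(k_a)$ carrying the largest share of $\|\psi\|^2$.

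Moving an element from level $a$ to a level $b>a$ does not decrease $\psi$. By maximality it cannot increase the size $\prod\binom{n_a}{k_a}$ of the class. This says that

$$\frac{k_a}{n_a+1}\le\frac{k_b+1}{n_b+1}\qquad(a<b).$$

Put $p_b=\max_{a\le b}k_a/(n_a+1)$. This sequence is nondecreasing, and $k_b$ is a mode of the binomial law with parameters $n_b,p_b$.

The unit vector $\chi_p(S)=\prod_{S}\sqrt{p}\prod_{S^c}\sqrt{1-p}$ therefore has weight at least $1/n$ on the chosen class, as does $\psi$. Hence $\langle\chi_p,\psi\rangle\ge1/n$, and

$$Z_N\le n^3\langle\chi_p,\mathcal T\chi_p\rangle .$$

By Helly's theorem, a subsequence of these $p$, viewed as functions of $i/N$, converges almost everywhere. The limit is constant on the labels belonging to any atom of $\mu$, so it is a nondecreasing function $p(x)$. Enlarging $u$ by $\epsilon$ in (15), and letting $N\to\infty$ and then $\epsilon\to0$, gives $U(r)\le L_r(p)$. Theorem 1 is proved.

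## 4. Pressure in the Fermi Gas of Singular Values

### 4.1 An identity for the principal angles

We now work in the limiting algebra. For a Borel set $S$ of mass $t$, put

$$P=1_S(A),\quad Q=1_S(B),\quad\Theta=(P-Q)^2,\quad G=(1+\epsilon-\Theta)^{-1},$$

$$m_\epsilon=\mathsf EG,\qquad\kappa_\epsilon=\tau(P\Theta G),\qquad\kappa=\lim_{\epsilon\downarrow0}\kappa_\epsilon .$$

The operator $\Theta$ commutes with $P$ and $Q$. It is the squared sine of the angle between them, and $\kappa$ is the integral of the squared tangent.

Since $\tau(P)=\tau(Q)$, the traces of $h(\Theta)$ against $P,P^\perp,Q,Q^\perp$ are all equal when $h(0)=0$. In particular,

$$(1+\epsilon)\tau(PG)=\kappa_\epsilon+t,\qquad(1+\epsilon)\tau(P^\perp G)=\kappa_\epsilon+1-t.$$

For a cut, let $\ell_-$ and $\ell_+$ be the essential infimum and supremum of $x-y$ on $S\times S^c$.

**Lemma 6.** *For any Borel set $S$, the operator $1-\Theta$ is injective. For a cut:*

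*(i) $\mathcal P\ge0$, and $\mathcal P=0$ if and only if $\kappa<\infty$.*

*(ii) If $\mathcal P=0$, then $\beta\ell_+^2\ge\max(c_*(t),1+\kappa)$ and $\beta\ell_-^2\|\Theta\|\le4$.*

*(iii) If $\beta\ell_-^2\ge c_*(t)$, then $\mathcal P=0$.*

The first assertion is a general position statement of the kind found in Voiculescu's liberation theory [21].

*Proof.* Let $\zeta=P^\perp QPG=Q_{21}(Q_{11}+\epsilon)^{-1}$. Apply (11) to $h(A)\zeta k(A)$. Only the block $\xi=P^\perp\xi P$ contributes. For this block,

$$\partial_\xi Q_{21}=\xi Q_{11}-Q_{22}\xi,\qquad\partial_\xi Q_{11}=-Q_{12}\xi.$$

Using $Q_{22}=P^\perp\Theta$ and $Q_{21}GQ_{12}=P^\perp\Theta(1-\Theta)G$, we find $\partial_\xi\zeta=\xi-\epsilon(1+\epsilon)G\xi G$. Hence

$$\iint_{S\times S^c}k(x)h(y)\big[1-\epsilon(1+\epsilon)m_\epsilon(x)m_\epsilon(y)\big]d\mu\,d\mu=\beta\,\tau\big([A,B]h(A)\zeta k(A)\big).\tag{16}$$

Take $h=k=1$. The right side is $O(\|\zeta\|)=O(\epsilon^{-1/2})$. A kernel of $1-\Theta$ would make the left side of order $-1/\epsilon$. This proves injectivity.

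Now let $S$ be a cut, and put $\mathcal D(X)=\tau(B(Q-Q^\perp)X)$. For $h\ge0$ with $h(0)=0$,

$$\ell_-\,\tau(Ph(\Theta))\le\mathcal D(h(\Theta))\le\ell_+\,\tau(Ph(\Theta)).$$

Since $B$ commutes with $Q$, only the blocks $Q\zeta Q$ and $Q^\perp\zeta Q^\perp$ contribute to $\tau(B\zeta)$. They give

$$\tau(B\zeta)=\mathcal D\big(\Theta(1-\Theta)G\big)=\tau((A-B)P)-\epsilon\,\mathcal D(\Theta G).$$

For $\delta>0$ let $F=\int_0^\infty e^{sA}\zeta e^{-s(A+\delta)}ds$, so that $FA-AF=\zeta-\delta F$. Integrating (16) gives

$$\iint_{S\times S^c}\frac{1-\epsilon(1+\epsilon)m_\epsilon(x)m_\epsilon(y)}{x-y+\delta}\,d\mu\,d\mu=\beta\,\tau(B\zeta)-\beta\,\tau(B\,\delta F).\tag{17}$$

On $P^\perp L^2(\tau)P$, the map $\zeta\mapsto\delta F$ is the spectral multiplier $\delta/(x-y+\delta)$. It is a contraction and tends strongly to zero as $\delta\to0$.

If $\kappa<\infty$, then $\tau(G)$ stays bounded and $\zeta$ converges in $L^2$ as $\epsilon\to0$. Letting $\epsilon\to0$ and then $\delta\to0$ in (17) gives $\mathcal P=0$.

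Whenever $\mathcal P$ is finite, we can instead let $\delta\to0$ at fixed $\epsilon$. The result is

$$(1+\epsilon)\iint_{S\times S^c}\frac{m_\epsilon(x)m_\epsilon(y)}{x-y}\,d\mu\,d\mu=\frac{\mathcal P}{\epsilon}+\beta\,\mathcal D(\Theta G).\tag{18}$$

Injectivity gives $\epsilon\kappa_\epsilon\to0$, so $\mathcal P\ge0$. The left side of (18) lies between $K_\epsilon/\ell_+$ and $K_\epsilon/\ell_-$, where

$$K_\epsilon=\frac{(\kappa_\epsilon+t)(\kappa_\epsilon+1-t)}{1+\epsilon}.$$

If $\mathcal P=0$, then $K_\epsilon\le\beta\ell_+^2\kappa_\epsilon$. Hence $\kappa$ is finite and $1+\kappa+t(1-t)/\kappa\le\beta\ell_+^2$. This proves (i) and the first half of (ii).

Still with $\mathcal P=0$, expand (18) in powers of $1/(1+\epsilon)$. With $s_0=1$ and $s_n=\tau(P\Theta^n)$ for $n\ge1$, this gives

$$\beta\ell_-^2\,s_{n+1}\le\sum_{j=0}^ns_js_{n-j}.$$

Comparison with the Catalan recursion proves the second half of (ii).

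Finally, suppose $\ell_->0$ and $\mathcal P>0$. By (i), $\kappa_\epsilon$ takes every positive value. By (18), $K_\epsilon>\beta\ell_-^2\kappa_\epsilon$. Choosing $\kappa_\epsilon=\sqrt{t(1-t)}$ gives $c_*(t)>\beta\ell_-^2$, which proves (iii). ∎

### 4.2 Zero pressure means separation

Let $\ell_->0$. Shift the starting points of the upper family of worldlines by $\alpha>-\ell_-$, and let $\pi_N(\alpha)$ be the resulting avoidance probability. The Itzykson–Zuber formula expresses it through three spherical integrals and the Vandermonde factors across the cut. So $I(\alpha)=-\lim N^{-2}\log\pi_N(\alpha)$ exists by [11].

The same formula gives

$$\partial_\alpha\log\pi_N\big|_{\alpha=0}=\sum_{x_i\in S,\;x_j\notin S}\frac1{x_i-x_j}-\beta N\,\mathbb E\,{\rm Tr}\,(A-B)P=N^2(\mathcal P+o(1)).$$

By (A1), the second derivative lies between $-N^2/(\ell_-+\alpha)^2$ and $0$. Thus $I(\alpha)$ is nonnegative, convex and differentiable, with $I'(0)=-\mathcal P$.

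Each family is the spectrum of a linear interpolation between two matrices plus a Hermitian Brownian bridge. At time $s/\beta$ that bridge has norm at most $2\sqrt{s(1-s)/\beta}+o(1)$, uniformly in $s$, with probability tending to one. The spectra of the two interpolations are at least $\ell_-+(1-s)\alpha$ apart. Hence $I(\alpha)=0$ for large $\alpha$.

The minimum of $I(\alpha)$ is therefore zero, and $I(0)=0$ if and only if $\mathcal P=0$.

## 5. Gaps in the Support of the Eigenvalues

### 5.1 In a gap the maximizer is a step function

Suppose that $r$ lies in a gap with outer mass $t$. Let $p$ be a nondecreasing maximizer in (4), and put

$$y_\epsilon=\frac{\sqrt{xp}}{r\sqrt{1-p}+\epsilon},\qquad y=\lim_{\epsilon\downarrow0}y_\epsilon\in[0,\infty].$$

Let $\varrho$ be a limit point, on $[0,\infty]$, of the spectral laws of $y_\epsilon(A)^{1/2}y_\epsilon(B)y_\epsilon(A)^{1/2}$. Using the same $p$ at radius $re^{c/2}$ gives, for small $c$,

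$$\int\log\frac{e^c+Y}{1+Y}\,d\varrho(Y)\le U(re^{c/2})-U(r)=(1-t)c.$$

The two sides agree at $c=0$. Comparing second derivatives gives $\int Y(1+Y)^{-2}d\varrho=0$. Comparing first derivatives then gives $\varrho=(1-t)\delta_0+t\delta_\infty$.

The spectral law of $y(A)^{1/2}y(B)y(A)^{1/2}$ is stochastically increasing in $y$. If $y_\epsilon\ge\delta$ on a set $S$ for all small $\epsilon$, then $\varrho$ dominates the law of $\delta^2PQP$. By Lemma 6, that law has mass $\mu(S)$ away from zero. Hence $\mu(y>0)\le t$.

The same argument, applied to the inverse of $\max(y_\epsilon,K)$ and the set $\{y\le K\}$, gives $\mu(y<\infty)\le1-t$. So $y\in\{0,\infty\}$ almost everywhere. Since $p$ is nondecreasing, $p=1_S$ for a cut $S$ of mass $t$.

### 5.2 When the step function is the maximizer

Fix a cut $S$. It is bounded away from zero because $\mu(\{0\})=0$, so $\omega=\omega_r$ is bounded. Put

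$$\Gamma_0=WP+P^\perp,\qquad\Gamma_1=P+WP^\perp.$$

Then $\widetilde W=\Gamma_0^{-1}\Gamma_1$, and $\Gamma_0\Gamma_0^\dagger=1-(P-Q)=2-\Gamma_1\Gamma_1^\dagger$. Replacing $W$ by $W^\dagger$ turns $\widetilde W$ into its adjoint, up to the signs of the off-diagonal blocks. Therefore $M$ is symmetric.

For positive functions $f,h$ of $A$, bounded above and below, define

$$\Psi(f,h)=\tau\log\left(\Gamma_0f^{-1}\Gamma_0^\dagger+\Gamma_1h\Gamma_1^\dagger\right)+\int\log f\,d\mu .$$

By Cauchy–Binet at finite $N$, this is convex in $(\log f,\log h)$. By (3), $\Psi(f,f)=L(u,v)$, where $(u,v)=(f,1)$ on $S$ and $(1,f)$ on $S^c$.

Multiplying both $u$ and $v$ by a positive function $k$ adds $2\int\log k\,d\mu$ to $L$. Letting $f\downarrow0$ therefore gives

$$L_r(1_S)=(1-t)\log r^2+\int_S\log x\,d\mu+\Psi_0,\qquad\Psi_0=\tau\log\Gamma_0\Gamma_0^\dagger.\tag{19}$$

If $\Psi_0$ is finite, multiplicativity of the Fuglede–Kadison determinant for log-integrable operators [22] gives

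$$\Psi(f,h)-\Psi_0=\tau\log\left(1+f^{1/2}\widetilde Wh\widetilde W^\dagger f^{1/2}\right).\tag{20}$$

This extends $\Psi$, by decreasing limits, to all bounded $f,h\ge0$. Let $p_f=1/(1+f^2)$ on $S$ and $p_f=f^2/(1+f^2)$ on $S^c$. Then

$$L_r(p_f)-L_r(1_S)=\Psi(\omega f,\omega f)-\Psi_0-\int\log(1+f^2)\,d\mu.\tag{21}$$

*Necessity of (9).* In a gap, $1_S$ is a maximizer by Section 5.1. So $\Psi_0$ is finite and (21) is nonpositive. Replace $f$ by $\epsilon f$, divide by $\epsilon^2$, and use monotone convergence. This gives $\langle f,\omega M\omega f\rangle\le\|f\|^2$ for all bounded $f\ge0$. Since $M$ is symmetric and preserves positivity, (9) follows.

*Sufficiency of (9).* Testing (9) on $1_S/\omega$ shows that $\langle1_S,M1_S\rangle=t+\kappa$ is finite. Hence $\Gamma_0^{-1}\in L^2$ and $\Psi_0$ is finite. Lemma 6 also gives $\mathcal P=0$ and $\beta R^2\ge c_*(t)$.

Write $\mathcal K=\omega M\omega$. For bounded $\varphi\ge1$, convexity gives

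$$\Psi(\omega f,\omega f)\le\tfrac12\Psi(\omega f^2/\varphi,\omega\varphi)+\tfrac12\Psi(\omega\varphi,\omega f^2/\varphi).$$

By (20), Jensen's inequality $\tau\log X\le\int\log\mathsf EX\,d\mu$ and the symmetry of $M$, the right side is at most

$$\Psi_0+\int\log\left(1+f^2\,\mathcal K\varphi/\varphi\right)d\mu .$$

For $0<a<1$, the function $\varphi_a=\sum_{n\ge0}(a\mathcal K)^n1$ lies in $L^2$ and satisfies $\mathcal K\varphi_a\le\varphi_a/a$. Take $\varphi=\min(\varphi_a,K)$, and let $K\to\infty$ and then $a\to1$. By dominated convergence, (21) is nonpositive.

For any $p$, the function $(p+\epsilon)/(1+2\epsilon)$ is of the form $p_f$. By monotonicity of $L$, its value of $L_r$ is at least $L_r(p)-\log(1+2\epsilon)$. Hence $1_S$ is a maximizer, and by (19) $U$ is affine in $\log r^2$ with slope $1-t$. Together with Section 4.2, this proves Theorem 2.

### 5.3 Two distinct singular values

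Let $\mu=t\delta_a+(1-t)\delta_b$ with $a>b>0$, and put $c=2g(a-b)^2$. By Lemma 6, the pressure vanishes exactly when $c\ge c_*(t)$. In that case (18) reads $K_\epsilon=c\kappa_\epsilon$. By continuity from $\epsilon=\infty$, $\kappa$ is the smaller root of

$$(\kappa+t)(\kappa+1-t)=c\kappa .$$

The quadratic form of $M$ is $tf(a)^2+(1-t)f(b)^2+\kappa(f(a)+f(b))^2$. So the gap consists of the radii with $b<r^2<a$ and

$$\frac{r^2}{t(a-r^2)}+\frac b{(1-t)(r^2-b)}<\frac1\kappa.\tag{22}$$

Take $t=\frac12$ and $q=\sqrt{a/b}$. If $q>3$, the gap appears with positive width at the separation point $c=2$. If $q<3$, it opens continuously at the larger value $c=(q+1)^2/(4(q-1))$. Some condition on the ratio of the bands is therefore needed in Theorem 3.

## 6. Location and Nature of the Transition

### 6.1 Two narrow bands

We prove Theorem 3. Rescale so that $R=1$, and let $S_0$ be the upper band. Appendix B shows that the couplings with $I=0$ form a half-line $[g_c,\infty)$, and that $I\asymp(g_c-g)^3$ just below it. Lemma 6 and Section 4.2 give the stated bounds on $g_c$.

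*Below $g_c$.* Here $\beta\le3$ and $\mathcal P(S_0)>0$. Suppose that a cut $S$ splits the upper band into $S$ and $D$, both of positive mass. Directly from (6),

$$\mathcal P(S)\ge\mu(S)\Big(\frac{\mu(D)}w-3\Big),\qquad\mathcal P(S)\ge\mathcal P(S_0)+\mu(D)\Big(\frac{\mu(S)}w-5\Big).$$

One of $\mu(S),\mu(D)$ is at least $\theta/2$, so $\mathcal P(S)>0$ for small $w$. Cuts in the lower band are handled by the reflection $x\to1-x$. Every cut thus has positive pressure, and Theorem 2 excludes all gaps.

*At and above $g_c$.* Take $S=S_0$. From (8) and the symmetry of $M$, we have $M1=2m-1$, where $m=\lim m_\epsilon$. We claim that $m\le36/\theta$.

If $\beta\ge9$ and $w$ is small, Lemma 6(ii) gives $\|\Theta\|\le\frac12$, so $m\le2$.

If $\beta\le9$, return to finite $N$, with $k\sim tN$ of the $x_i$ in the upper band and the rest in the lower band. Condition on the coset of $W$ under left multiplication by $O\in SU(k)$ acting on the upper block. The conditional density of $O$ is proportional to $\exp(\beta N\,{\rm Tr}A_{11}OB_{11}O^\dagger)$.

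The Hessian of the exponent in the direction $\xi$ is $\beta N\,{\rm Tr}[A_{11},\xi][\xi,OB_{11}O^\dagger]$. It is at most $\beta Nw\|\xi\|_{\rm HS}^2$ in absolute value. The Ricci curvature of $SU(k)$ is $k/2$. The Bakry–Émery criterion [23, Section 4.4] therefore gives a Poincaré inequality with constant $(k/2-\beta Nw)^{-1}$.

The block $G_{11}$ transforms into $OG_{11}O^\dagger$. The $i$th row of $OG_{11}^{1/2}$ has mean zero, by invariance under the center. Its squared gradient is at most ${\rm Tr}\,G_{11}$. Hence

$$\mathbb E\,G_{ii}\le\frac{\mathbb E\,{\rm Tr}\,G_{11}}{k/2-\beta Nw}.$$

For $9w\le\theta/4$, the limit and Lemma 6(ii) give $m\le4(1+\kappa)/\theta\le36/\theta$ on $S$. The lower block is treated in the same way.

The Schur test now gives $\|M\|\le72/\theta$. Since $\omega_r^2\le\max(r^2/(1-w),\,w/r^2)$, condition (9) holds throughout the annulus in (b). This proves Theorem 3.

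### 6.2 The cubic potential

Appendix C shows that in (1) the $x_i$ are bounded with probability tending to one, and that their empirical measure converges to a law of finite logarithmic energy. Conditioning on them gives the first part of Theorem 4.

For $V=\lambda x(x-4)^2$, the same appendix shows that the $x_i$ lie in two bands shrinking to $0$ and $4$, and that $t\to2/3$ as $\lambda\to\infty$. Both statements are uniform for bounded $g$. Theorem 3 thus applies to the limiting $\mu$ at each $g$, and its threshold tends uniformly to

$$\frac{c_*(2/3)}{2\cdot4^2}=\frac{3+2\sqrt2}{96}.$$

In this limit $\mathcal P=0$ also gives $g\,\tau([\phi,\phi^\dagger]^2)\to t(1-t)=2/9$ in the broken phase. The simulations of [1] have $\lambda=1$, which our estimate of the threshold does not cover. They nevertheless find a plateau of this quantity at about $0.22$, beginning near $g=0.055$.

### 6.3 The conjectured permutation ensemble

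The ensemble proposed in [1] fixes a dominant configuration $\Lambda$ and draws a permutation $\pi$ with weight $\exp(-Ng\sum_i(x_i-x_{\pi(i)})^2)$. The squared moduli of its eigenvalues are the geometric means of the $x_i$ over the cycles of $\pi$.

By Appendix C, all points of a typical or of a most probable configuration lie in the two bands. If $\pi$ does not preserve the bands, it sends some $i$ down across the cut and some $j$ up across it. Exchanging these two images lowers the sum by

$$2(x_i-x_j)(x_{\pi(j)}-x_{\pi(i)})\ge2\ell^2,$$

where $\ell$ is the distance between the bands. This operation is at most $N^2$-to-one, so such permutations have total probability at most $N^2e^{-2Ng\ell^2}$.

With probability tending to one, every cycle therefore stays in one band. The proposed ensemble has a gap at every $g$ in the range of Theorem 4, whereas (1) has none for $g\le g_*-\epsilon$. This completes the proof of Theorem 4.

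## 7. Conclusion

The singular values determine the limiting eigenvalue density all along the flow, through (4) or (5). The breaking of the ring is recorded in the worldlines of the Fermi gas. For two narrow bands these last touch half-way through the imaginary-time period, whereas the singular values are their positions at time zero.

We have not excluded $o(N)$ eigenvalues inside a gap, or located the transition at $\lambda=1$. In the ensemble (1), where $\mu$ varies with $g$, we have also not shown that the transition is crossed only once inside the window $|g-g_*|<\epsilon$.

## Appendix A. The Limit of the Itzykson–Zuber Distribution

**Convexity.** For real diagonal $a$ and $b>0$, put $\Phi_b(a)=\log\int e^{bN{\rm Tr}\,aWAW^\dagger}dW$. Let $\Delta$ be the Vandermonde determinant. On the chamber $a_1<\dots<a_N$,

$$\Phi_b\text{ is convex},\qquad\Phi_b+\log\Delta\text{ is concave}.\tag{A1}$$

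The first statement is Hölder's inequality. For distinct $x_i$, the second function is $\log\det(e^{bNa_ix_j})$ up to a constant. By [6], this is $bN\sum a_ix_i$ plus the logarithm of the probability that Brownian bridges from $a_i$ to $x_i$ do not meet. That probability is the Gaussian measure of a convex set translated linearly by $a$, so it is log-concave by Prékopa's theorem. Repeated $x_i$ follow by continuity.

We use the theorem of [11]: if $a$ stays bounded and its empirical measure tends to $\rho$, then $N^{-2}\Phi_b(a)$ has a limit depending only on $\rho,\mu,b$.

By symmetry and convexity, the mean of $WAW^\dagger$ under the weight in $\Phi_b(a)$ is $h_a(a)$, with $h_a$ bounded and nondecreasing. By (A1), the second derivative of $N^{-2}\Phi_b(a+\epsilon f(a))$ is bounded near $\epsilon=0$ for every Lipschitz $f$. So its first derivative, $b\,{\rm tr}f(a)h_a(a)$, converges.

If $\rho$ has no atoms, Helly's theorem now yields a bounded function $h$, depending only on $\rho,\mu,b$, such that

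$${\rm tr}\,(h_a(a)-f(a))^2\to\int(h-f)^2d\rho\quad\text{for all continuous }f.\tag{A2}$$

**Proof of Proposition 5.** Call a trace $\tau$ *typical* if, for each of its neighborhoods, the empirical law of $(A,W)$ lies there with probability $e^{-o(N^2)}$ along a subsequence. The space of traces is compact. It suffices to show that a typical $\tau$ satisfies (11) and is determined by $\mu$ and $\beta$.

*Step 1: the Ward identity.* Let $F$ be an anti-Hermitian polynomial, and put

$$\mathcal W=\sum{\rm tr}F'\,{\rm tr}F''-\beta\,{\rm tr}([A,B]F).$$

The vector field $W\mapsto FW$ has divergence $N^2\mathcal W$ with respect to (2). The derivative of $\mathcal W$ along it is bounded uniformly in $N$. The Jacobian of its flow at time $\epsilon$ is thus $\exp(N^2(\epsilon\mathcal W+O(\epsilon^2)))$, and it has mean one. Markov's inequality gives $\mathbb P(|\mathcal W|>\delta)\le2e^{-c\delta^2N^2}$. This proves (11) for such $F$, and by linearity for all $F$.

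*Step 2: the law of $(A,B)$.* Conjugate $(A,B)$ by an independent Haar unitary. For $0<s<1$ put $X=A+sB+\sqrt{s/\beta}\,\mathsf G$, with $\mathsf G$ an independent normalized GUE matrix. The joint density is proportional to

$$\exp\Big(\beta N\,{\rm Tr}\big[-X^2/(2s)+XA/s+XB\big]\Big).$$

So $A$ and $B$ are independent given $X$. The ordered eigenvalues $a$ of $X$ have density proportional to

$$e^{-\beta N|a|^2/(2s)}\,\Delta(a)^2\,e^{\Phi_{\beta/s}(a)+\Phi_\beta(a)}.$$

Restrict to $\|X\|\le2R+3/\sqrt\beta$, an event of probability tending to one. The large deviation principle for log-gases [23, Section 2.6], together with [11] and Varadhan's lemma, gives a large deviation principle at speed $N^2$ for the empirical measure of $a$.

By (A1), the density is strongly log-concave with constant $\beta N/s$. Two sets at Euclidean distance of order $\sqrt N$ therefore cannot both have probability $e^{-o(N^2)}$. So the rate function has a unique zero $\rho$. It has finite logarithmic energy, and hence no atoms.

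Let $\tau$ be typical. Extend it by taking $\mathsf G$ to be a free semicircular element. By asymptotic freeness there are events for $(X,B)$, of probability $e^{-o(N^2)}$ along a subsequence, on which $X$ is bounded as above and the law of $(X,B)$ tends to its law under $\tau$. In particular $X$ has law $\rho$.

Let $F$ be a word in $X,B$. Gaussian integration by parts and concentration show that, on the bounded event, the quantity

$${\rm tr}\big((X-A-sB)F\big)-\frac s\beta\sum_{F=F_1XF_2}{\rm tr}F_1\,{\rm tr}F_2$$

exceeds any fixed $\delta$ in modulus with probability at most $e^{-cN^2}$. Condition on the events above and take expectations. Since $\mathbb E[A\mid X,B]=h_a(X)$, with $b=\beta/s$, (A2) gives

$$s\,\tau(BF)=\tau\big((X-h(X))F\big)-\frac s\beta\sum_{F=F_1XF_2}\tau(F_1)\tau(F_2).$$

Approximating $h$ by polynomials in $L^2(\rho)$, we see by induction on the number of letters $B$ that the law of $(X,B)$ is determined. Letting $s\to0$ determines the law of $(A,B)$.

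*Step 3: words in $W$.* Consider words in $W,W^\dagger$ with bounded functions of $A$ as coefficients. If $W$ and $W^\dagger$ alternate cyclically, the trace is known from Step 2. Otherwise, after a cyclic shift and possibly taking the adjoint, the word $F$ begins with $W$ and its last unitary letter is also $W$.

Partition $[0,R]$ into dyadic intervals $J$, discarding those of zero mass. Put $e=1_J(A)$ and $v=\mathsf EB$, and let $v_J$ be the mean of $v$ on $J$. Identity (11), applied to $e[A,B]e$, gives

$$\beta\|e[A,B]e\|_2^2=\iint_{J\times J}(x-y)(v(x)-v(y))\,d\mu\,d\mu\le2|J|\,\mu(J)\int_J|v-v_J|\,d\mu .$$

Now apply (11) to $eFe$, divide by $\mu(J)$, and sum over $J$. By Cauchy–Schwarz the right side is at most $C(\sum_J\int_J|v-v_J|\,d\mu)^{1/2}$, which tends to zero as the partition is refined. Martingale convergence gives

$$\sum\int\mathsf EF'\,\mathsf EF''\,d\mu=0.$$

The first letter contributes $\tau(F)$, and every other term involves only shorter words. Induction completes the proof. ∎

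## Appendix B. Hydrodynamics of the Worldlines

We use the following results of [11,12], rescaled to mass $t$. Let $\mu'$ be a compactly supported measure of mass $t$ and finite logarithmic energy. For its $tN$ quantiles $x_i$, the quantity $-N^{-2}\log\det e^{-N(x_i-x_j)^2/2}$ tends to

$$\mathcal S(\mu')=\min\frac12\int_0^1\!\!\int\Big(\frac{j^2}\rho+\frac{\pi^2}3\rho^3\Big)dx\,ds.\tag{B1}$$

The minimum is over flows with $\partial_s\rho+\partial_xj=0$ and $\rho_0=\rho_1=\mu'$. The minimizer is unique. Moreover $\rho_s/t$ is the law of

$$(1-s)A'+sB'+\sqrt{ts(1-s)}\,\mathsf G,$$

where $A',B'$ have law $\mu'/t$ and $\mathsf G$ is a standard semicircular element free from the pair.

In the setting of Theorem 3 with $R=1$, multiply all positions by $\sqrt\beta$. Let $\mu_\pm$ be the two bands and $\rho^\pm$ their minimizers. Then $I=\mathcal S(\mu)-\mathcal S(\mu_+)-\mathcal S(\mu_-)$, and

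$$\frac{\pi^2}3\iint\min(\rho^+,\rho^-)^3\le I\le\frac{\pi^2}2\iint\rho^+\rho^-(\rho^++\rho^-).\tag{B2}$$

For the upper bound, add the two flows and use the subadditivity of $j^2/\rho$.

For the lower bound, split the minimizer for $\mu$ at its $(1-t)$-quantile. This gives competitors $\tilde\rho^\pm$ for $\mu_\pm$, one of which vanishes at each point. By minimality and convexity, a competitor $\tilde\rho$ exceeds the action of the minimizer $\rho$ by at least $\frac{\pi^2}6\iint(\tilde\rho-\rho)^2(\tilde\rho+2\rho)$. This proves (B2).

Let $d(s)$ be the lower edge of $\rho_s^+$ minus the upper edge of $\rho_s^-$. If $I=0$, then $\tilde\rho^\pm=\rho^\pm$, so $d\ge0$ at all times. The converse follows from (B2). By uniqueness, $d(s)=d(1-s)$.

Minimizers are monotone in their boundary data. Indeed, replacing two distribution functions by their maximum and minimum preserves the sum of the actions, and uniqueness then applies. Comparing with translates shows that $d(s)$ increases with $\sqrt\beta$ at a rate between $1-2w$ and $1$. Together with Lemma 6, this shows that $\{g:I=0\}=[g_c,\infty)$, with $2g_c=c_*(t)+O(w)$.

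The free representation gives

$$d(s)=\sqrt\beta-2\sqrt{c_*(t)\,s(1-s)}+O(w).\tag{B3}$$

For $g$ near $g_c$ and small $w$, this is positive when $|s-\frac12|\ge\frac14$. For $|s-\frac12|\le\frac14$, the edges of $\rho^+_s$ are the two outer critical values of

$$z\mapsto z+ts(1-s)\,\tau\big((z-(1-s)A'-sB')^{-1}\big),$$

by [24]. The same holds for $\rho^-_s$, with $1-t$ in place of $t$.

Near these critical points, the map is an $O(w)$ perturbation of a Joukowski map, uniformly for complex $|s-\frac12|\le\frac13$. The critical points are therefore nondegenerate, and both densities are uniformly comparable to the square root of the distance to the edge. Also $d$ is analytic, and (B3) holds on that disk. Cauchy's estimate gives $d''\asymp1$ on $|s-\frac12|\le\frac14$.

Thus, just below $g_c$, $\min d=d(\frac12)=-\delta$ with $\delta\asymp g_c-g$. Both sides of (B2) are then comparable to

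$$\int\max(-d(s),0)^{5/2}\,ds\asymp\delta^3.$$

For small $w$, the terms $\mathcal S(\mu_\pm)$ are analytic in $g$ near $g_c$, since the limiting Itzykson–Zuber free energy is analytic at small coupling [25]. So $I$ is the singular part of the free energy, and in this sense the transition is of third order.

## Appendix C. Singular Values for Polynomial Potentials

In (1), the $x_i$ have density proportional to $\Delta(x)^2e^{-N\sum V(x_i)}\mathcal J(x)$, where

$$\mathcal J=\int e^{-Ng{\rm Tr}(A-B)^2}dW.$$

If all points lie in $[0,K]$, then $e^{-gK^2N^2}\le\mathcal J\le1$. Moving one point within $[0,K]$ changes $\log\mathcal J$ by at most $4gK^2N$. Jensen's inequality gives, for any $N-1$ points $x_j$,

$$\frac1\delta\int_0^\delta\prod_j(y-x_j)^2dy\ge(c\delta)^{2(N-1)}.\tag{C1}$$

Move the largest point $x\ge1$ into $[0,1]$ and use (C1). Its conditional density at $x$ is at most

$$\exp\Big(-N\big[V(x)-\max_{[0,1]}V-4gx^2-2\log x-C\big]\Big).$$

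Since $\deg V\ge3$, all points lie in a fixed $[0,K]$ with probability tending to one.

On $[0,K]$, the empirical measure satisfies a large deviation principle, as in Appendix A. Its rate function is $\int V\,d\mu+\mathcal S(\mu)$ up to a constant, with positions rescaled in $\mathcal S$ as in Appendix B. It is infinite when the logarithmic energy is infinite. If there were two minimizers, averaging their flows would lower the rate, by strict convexity of $\rho^3$ in (B1). Hence the empirical measure converges.

Now take $V=\lambda x(x-4)^2$, with $\lambda\ge1$ and $g$ bounded. The bound $K$ is uniform. Moving any one point into $[0,1/\lambda]$ and using (C1) shows that, with probability tending to one,

$$V(x_i)\le2\log\lambda+C\qquad\text{for all }i.$$

The same two comparisons apply to a most probable configuration. So the points lie in two bands which shrink to $0$ and $4$.

Write $\Sigma(\mu)=\iint\log|x-y|\,d\mu\,d\mu$. Up to a bounded term and a constant, the rate function is $\int V\,d\mu-\Sigma(\mu)$. By rescaling, this expression is at least $\log\lambda-C$ for a probability measure on $[0,1]$. It is at least $\frac12\log\lambda-C$ for one on $[3,5]$.

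Since $V\ge0$ and the interaction between the bands is bounded, a measure with upper mass $t$ has value at least

$$\Big((1-t)^2+\tfrac12t^2\Big)\log\lambda-C=\Big(\tfrac13+\tfrac32\big(t-\tfrac23\big)^2\Big)\log\lambda-C.$$

Uniform measures of masses $\frac13$ and $\frac23$ on $[0,\lambda^{-1}]$ and $[4,4+\lambda^{-1/2}]$ give at most $\frac13\log\lambda+C$. Therefore $t=\frac23+O((\log\lambda)^{-1/2})$.
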